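# In-Context Convergence of Transformers: Arbitrary Feature Frequencies and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Cheng and Liang proved that gradient descent trains one layer of softmax attention to perform linear regression in context when tokens are drawn from $K$ orthonormal features. Their upper bounds cover two frequency patterns and prompts of length $N\gg K^3$. We treat every frequency vector $p$. With step size $\eta$, a feature of frequency $p_k$ is learned to error $\epsilon$ within $O\big(\frac1{\eta p_k^2}+\frac1{\eta p_k\epsilon}\big)$ iterations, and prompts of the optimal length $O(p_k^{-1}\log\frac1\epsilon)$ suffice. Under a tail condition on $p$, we determine the training time up to constant factors. In the two earlier settings it is $\Theta\big(\frac{K^2}\eta+\frac K{\eta\epsilon}\big)$. For Zipf frequencies with exponent $\zeta>1$ and sufficiently many features, the loss after $t$ iterations is $\Theta\big((\eta t)^{-\frac{\zeta^2-1}{\zeta(\zeta+3)}}+N^{-\frac{\zeta-1}\zeta}\big)$. Finally, we show that isotropy of the tasks is essential: a covariance arbitrarily close to the identity can make the training time exponential in $K$.

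## 1 Introduction

A trained transformer can often solve a new task from examples placed in its prompt [2]. Garg et al. [3] proposed studying this ability on simple function classes, and the first analyses of training in their framework used linear attention [4].

Huang, Cheng and Liang [1] gave the first convergence theorem for softmax attention in this framework. Their tokens are $K$ orthonormal features with frequencies $p_1,\dots,p_K$. In their *balanced* setting every $p_k$ is $\Theta(1/K)$. In their *imbalanced* setting $p_1=\Theta(1)$ and the other frequencies are $\Theta(1/K)$. In both, gradient descent (GD) reaches excess error $\epsilon$ within
$$O\Big(\frac{K^2\log K}{\eta}+\frac{K\log(K\epsilon^{-1/2})}{\eta\epsilon}\Big)\tag{1}$$
iterations, provided that $K$ is large, $N\gg K^3$ and $\log(1/\epsilon)\ll\operatorname{polylog}(K)$. The closest later work [5] considers other tasks and features, but assumes balanced frequencies and $N=\Omega(K^3)$.

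These analyses need every feature count in the prompt to be near its mean. They do not cover long-tailed data, where frequencies span many scales and most features are missing from any given prompt. This leads to the question we study:

> *How many iterations, and how long a prompt, does softmax attention need to learn a feature of a given frequency?*

**Our Contributions.**

- We prove convergence for every $K\ge2$ and every frequency vector, with universal constants (Theorem 3.1). The required prompt length is optimal in order, and the accuracy is not tied to $K$.
- We prove a lower bound on the training time for every frequency vector, and a matching upper bound under a tail condition (Theorem 3.2). In the settings of [1], this removes both logarithms from (1), shows that the resulting bound is tight, and reduces the prompt length to $O(K\log(1/\epsilon))$.
- For Zipf frequencies we obtain a two-sided scaling law in training time and prompt length (Corollary 3.4). Rare features are learned polynomially faster than the worst-case time $1/(\eta p_k^2)$.
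- We show that no polynomial bound holds for nearly isotropic tasks, even with balanced features (Theorem 3.5).

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\log_+x=\max\{\log x,0\}$. Unnumbered constants $c,C>0$ may change between occurrences. They are universal unless a dependence is stated. The relation $f\asymp g$ means $cg\le f\le Cg$.

## 2 Problem Setup

The model and the algorithm are those of [1], with no restriction on the frequencies.

### 2.1 In-Context Learning Framework

Let $v_1,\dots,v_K\in\mathbb R^d$ be orthonormal, with $K\ge2$. The tokens $x_1,\dots,x_N,x_{\rm query}$ are independent, and each equals $v_m$ with probability $p_m>0$. The task vector $w$ is independent of the tokens and has mean zero and identity covariance. Given the pairs $(x_i,y_i)$ with $y_i=\langle w,x_i\rangle$, the model must predict $\langle w,x_{\rm query}\rangle$.

### 2.2 One-Layer Transformer Architecture

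The trainable parameter is a merged key-query matrix $Q\in\mathbb R^{d\times d}$. The prediction is
$$\widehat y_{\rm query}=\sum_{i=1}^N\mathrm{attn}_i\,y_i,\qquad \mathrm{attn}_i=\frac{\exp(x_i^\top Qx_{\rm query})}{\sum_{j=1}^N\exp(x_j^\top Qx_{\rm query})}.$$
The attention score of feature $m$ is $\mathrm{Attn}_m=\sum_{i:\,x_i=v_m}\mathrm{attn}_i$.

### 2.3 Training Settings

The prediction error of feature $k$ and the population loss are
$$\mathcal L_k(Q)=\tfrac12\mathbb E\big[(\widehat y_{\rm query}-\langle w,v_k\rangle)^2\mid x_{\rm query}=v_k\big],\qquad L=\sum_kp_k\mathcal L_k.$$
Their infima are denoted by $\mathcal L_k^*$ and $L^*$. Training starts at $Q^{(0)}=0$ and follows $Q^{(t+1)}=Q^{(t)}-\eta\nabla L(Q^{(t)})$. We let $T_k(\epsilon)$ be the first $t$ with $\mathcal L_k(Q^{(t)})\le\epsilon$.

## 3 Main Results

Let $\rho_k=(1-p_k)^N$ be the probability that $v_k$ is missing from the context. Lemma A.2 shows that $\rho_k/2\le\mathcal L_k^*\le\rho_k$. The length of the initial plateau is described by the following quantity.

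**Definition 3.1 (Plateau Scale).** For $\lambda>0$, put
$$\Phi(\lambda)=\sum_{m}\min\{p_m,\lambda\},\qquad D(\lambda)=\frac{\Phi(\lambda)}\lambda,\qquad R(\lambda)=\sum_{m:\,p_m\le\lambda}p_m.$$
Let $\lambda_k$ solve $\lambda=p_kD(\lambda)$. The plateau scale of feature $k$ is
$$\tau_k=D(\lambda_k)^2=\Phi(\lambda_k)/p_k.$$

The solution exists and is unique because $D$ is positive, continuous and nonincreasing. It satisfies $p_k\le\lambda_k\le\sqrt{p_k}$, so $1\le\tau_k\le1/p_k$.

### 3.1 In-Context Learning with Arbitrary Frequencies

**Theorem 3.1 (Arbitrary Frequencies).** *There are universal constants $c,C>0$ such that the following holds for every $p$ and $k$ with $Np_k\ge C$ and $\eta p_k\le c$.*

1. *Convergence. The error $\mathcal L_k(Q^{(t)})$ is nonincreasing in $t$, and for all $t\ge C/(\eta p_k^2)$,*
$$\mathcal L_k(Q^{(t)})\le\max\Big\{\frac{16}{\eta p_kt},\,4\rho_k\Big\}.\tag{2}$$
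2. *Optimality of the rate. For all $t\ge0$,*
$$\mathcal L_k(Q^{(t)})\ge\max\Big\{\frac1{2(1-p_k)^{-2}+32\eta p_kt},\,\frac{\rho_k}2\Big\}.$$
3. *Plateau. For all $t\le c\tau_k/(\eta p_k)$, we have $\mathcal L_k(Q^{(t)})\ge\frac12-C/\tau_k$.*
4. *Concentration of attention. Suppose that $\beta:=2K\exp(-N\min_mp_m/8)\le\frac12$. On a test prompt with query $v_k$, with probability at least $1-\beta$, we have $(1-\mathrm{Attn}_k^{(t)})^2\le1024\,\mathcal L_k(Q^{(t)})$ for all $t$.*

Thus $T_k(\epsilon)=O\big(\frac1{\eta p_k^2}+\frac1{\eta p_k\epsilon}\big)$ for $\epsilon\in(0,1)$ whenever $N\ge Cp_k^{-1}\log(2/\epsilon)$, whatever the other frequencies are. For $p_k\le\frac12$ and $\epsilon\le\frac14$, this order of prompt length is necessary for any $Q$ to have error $\epsilon$.

The condition $\eta p_k\le c$ is the usual smoothness restriction and allows every sufficiently small constant step size. The theorems of [1] leave the range of $\eta$ implicit.

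### 3.2 Sharp Training Times

Call feature $k$ **$\kappa$-regular** if $\Phi(\lambda)\le\kappa R(\lambda)$ for all $\lambda\ge\lambda_k$. In words, when the frequencies are clipped at such a level, the unclipped features carry at least a $1/\kappa$ share of the remaining mass.

**Theorem 3.2 (Sharp Training Time).** *Let $k$ be $\kappa$-regular, and suppose that $Np_k\ge C_\kappa$ and $\eta p_k\le c_\kappa$. Then (2) holds for all $t\ge C_\kappa\tau_k/(\eta p_k)$. For $4\rho_k\le\epsilon\le(1-p_k)^2/4$,*
$$T_k(\epsilon)\asymp\frac1{\eta p_k}\Big(\tau_k+\frac1\epsilon\Big).$$
*All constants depend only on $\kappa$.*

**Corollary 3.3 (Balanced and Imbalanced Features).** *In either setting of [1], let $\eta\max_mp_m\le c$, $\epsilon\le c$ and $N\ge CK\log(1/\epsilon)$. Every feature of frequency $\Theta(1/K)$ satisfies*
$$T_k(\epsilon)\asymp\frac{K^2}\eta+\frac K{\eta\epsilon},$$
*and the first time at which $L-L^*\le\epsilon$ has the same order. The dominant feature satisfies $T_1(\epsilon)\asymp1/(\eta\epsilon)$. The constants depend only on those in the assumptions on $p$.*

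The lower bounds show that the stages described in [1] are indeed separated in time. Long-tailed data produce many such stages.

**Corollary 3.4 (Zipf Features).** *Let $p_m\propto m^{-\zeta}$ on $[K]$ with $\zeta>1$, and let all constants depend on $\zeta$. Every feature is $C$-regular, and $\tau_k\asymp k^{2\zeta/(\zeta+1)}$. If $\eta\le c$, then for all $N\ge1$, $K\ge2N^{1/\zeta}$ and $t\ge1/\eta$,*
$$L(Q^{(t)})\asymp(\eta t)^{-\frac{\zeta^2-1}{\zeta(\zeta+3)}}+N^{-\frac{\zeta-1}\zeta}.$$

For example, when $\zeta=2$, feature $k$ leaves its plateau after about $k^{10/3}/\eta$ iterations, against the worst-case bound $k^4/\eta$. The training term of the loss decays as $t^{-3/10}$.

### 3.3 In-Context Learning with Anisotropic Tasks

**Theorem 3.5 (Exponential Plateau).** *For every $\sigma>0$ there are $c,C>0$ with the following property. For each $K\ge C$, there are frequencies in $[c/K,C/K]$ and a centered Gaussian task distribution with covariance $\Sigma$, $\|\Sigma-I\|_{\rm op}\le\sigma$, such that for all $N\ge K^3$ and $\eta\le1/p_1$,*
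$$\mathcal L_1(Q^{(t)})\ge\tfrac14\quad\text{for all }t\le e^{cK}/\eta,\qquad\text{although }\mathcal L_1^*\le e^{-cK^2}.$$

## 4 Overview of Training Phases

This section is informal, and the appendices contain the proofs. Fix the query $v_k$ and give feature $m$ the *mass* $u_m=p_m\exp(v_m^\top Qv_k)$. On an infinite prompt, attention would be proportional to mass. The gradient has two effects: it raises the target logit at the expense of all others, and it transfers logit from heavier off-target features to lighter ones.

### 4.1 Phase I: Plateau

In the rescaled time $\eta p_kt$, the target logit grows at a rate comparable to the target's attention share. To bound the plateau, it therefore suffices to bound the total off-target mass.

On an infinite prompt, transfers from heavy to light features cannot increase $\sum_{m\ne k}\log_+(u_m/\lambda)$ at any level $\lambda$. As in the classical theory of log-majorization [17], integrating over $\lambda$ then bounds the mass. On a short prompt, transfers between similar masses can go the wrong way, and bounding these errors separately loses too much.

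We instead compare these sums with a smooth envelope. At the level where the envelope is most violated, the masses above the level exceed it by a constant factor on average. This margin absorbs both the sampling error and the discretization error.

The scale $\tau_k$ arises as follows. A feature with excess attention $a$ loses logit at a rate of about $a^2$. After rescaled time $\tau$, the masses are therefore clipped at a level $\lambda$ with $D(\lambda)^2\approx\tau$. The target's share is then $p_k/\Phi(\lambda)$, and the plateau ends when $\tau p_k/\Phi(\lambda)\approx1$. These two relations give Definition 3.1. They extend to many scales the suppression of a single dominant feature observed in [1].

### 4.2 Phase II: Convergence

Once the target holds most of the mass, a moment comparison shows that the gradient of its logit is at least half of the error. This remains true until the error reaches $4\rho_k$, and it yields the $1/t$ rate.

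## 5 Additional Related Work

**In-Context Learning.** The loss and gradient identities in Lemma A.1 come from [1], although we write the gradient in pairwise form. Li, Duan and Liang [5] state polynomial bounds for Lipschitz tasks on balanced, separated features. We do not use their results. Theorem 3.5 shows that polynomial guarantees beyond isotropic tasks must restrict the correlations between the labels of different features. Other analyses of softmax attention concern multi-head models [6, 7], the large-prompt limit [8] or preconditioned training [9], in different data models.

**Training Dynamics of Softmax Models.** Mei et al. [10] derive $1/t$ upper and lower bounds for softmax policy gradient from a gradient-domination inequality and its reverse. Our final phase and our $1/t$ lower bound follow that pattern. Long plateaus of softmax policy gradient are known from [11, 12]. In Theorem 3.5 the plateau occurs for a single softmax whose initial attention is within constant factors of uniform.

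**Scaling Laws.** The $N$-dependent term in Corollary 3.4 is the missing-mass learning curve of Hutter [13]. The idea that successively learned skills add up to a power law appears in [14]. Kunstner and Bach [15] analyze GD on linear bigram models with Zipf data. Liu, Kangaslahti and Gore [16] study a $t^{-1/3}$ law caused by softmax saturation on continuous inputs. To our knowledge, the training exponent in Corollary 3.4 is new.

## 6 Conclusions

We proved convergence of one-layer softmax attention for all feature frequencies at the optimal order of prompt length, and determined the training time of regular features. For irregular features, the plateau length is only bracketed between the orders $\tau_k/(\eta p_k)$ and $1/(\eta p_k^2)$. We also do not describe the dynamics after the error falls below $4\rho_k\le8\mathcal L_k^*$. Non-orthogonal features and stochastic gradients are natural next questions.

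## Appendix A. Preliminaries

Fix the query $v_k$, and write $h=\eta p_k$ and $\mathcal L=\mathcal L_k$. Let $\xi_i$ be the feature index of $x_i$, and let $n_m=\#\{i:\xi_i=m\}$. Define the deterministic quantities
$$z_m=v_m^\top Qv_k,\quad b_m=e^{z_m},\quad u_m=p_mb_m,\quad S=\sum_{m\ne k}u_m,\quad W=S+u_k,$$
and the random variables
$$Z=\sum_{i=1}^Nb_{\xi_i},\qquad a_m=\mathrm{Attn}_m=\frac{n_mb_m}Z,\qquad s=1-a_k.$$
A prime on a time-dependent quantity denotes its value at the next iteration.

### A.1 Gradient Computations

**Lemma A.1.** *We have $\mathcal L=\mathbb E\ell$, where $\ell=\frac12\big(s^2+\sum_{m\ne k}a_m^2\big)\in[s^2/2,s^2]$. The logits evolve by $z'=z+hg$, where $g=-\nabla_z\mathcal L$. For $m,j\ne k$, put*
$$F_{mj}=\mathbb E[a_ma_j(a_m-a_j)]=-F_{jm},\qquad P_m=\mathbb E[a_ma_k(a_m+s)].$$
*Then*
$$g_m=-\sum_{j\ne k}F_{mj}-P_m\quad(m\ne k),\qquad g_k=\sum_{m\ne k}P_m=2\mathbb E[a_k\ell].$$
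*Moreover, $\sum_mz_m=0$ throughout training, $z_k$ is nondecreasing, and $|g_m|\le\min\{1,2\mathbb Ea_m\}$ for all $m$.*

*Proof.* Let $r=a-e_k$, where $e_k$ is the $k$-th coordinate vector. Averaging over $w$ gives $\ell=\frac12\|r\|_2^2$. The matrices $v_mv_j^\top$ are orthonormal, and $\mathcal L_j$ depends only on the components of $Q$ along $v_1v_j^\top,\dots,v_Kv_j^\top$. This gives the update. Differentiating the softmax gives
$$-\partial_{z_m}\ell=\sum_ja_ma_j(r_j-r_m).\tag{3}$$
The formulas for $g$ follow. The right side of (3) sums to zero over $m$ and has absolute value at most $2a_m(1-a_m)$. ∎

### A.2 Properties of the Prediction Error

**Lemma A.2.** *We have $\rho_k/2\le\mathcal L_k^*\le\rho_k$. If $h\le1/16$, then*
$$\mathcal L'\le\mathcal L-\tfrac h2\|g\|_2^2,\qquad 1/\mathcal L'\le1/\mathcal L+32h.$$

*Proof.* If $n_k=0$, then $\ell\in[\frac12,1]$. If $n_k\ge1$, then $\ell\to0$ as $z_k\to\infty$. This proves the first claim.

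Differentiate along a unit vector $y$, and let $\bar y$ and $V_y\le1$ be its mean and variance under $a$. Then $\dot a_m=a_m(y_m-\bar y)$ and $\ddot a_m=a_m((y_m-\bar y)^2-V_y)$. Hence $\ddot\ell\le\|\dot a\|_2^2+\|\ddot a\|_1\le3$, which gives the descent inequality.

By (3), $\|\nabla\ell\|_1\le s^3+4a_k\ell\le4\ell$. Thus $\|g\|_1\le4\mathcal L$ at every point, and $\log\mathcal L$ is $4$-Lipschitz in the maximum norm. Therefore $1/\mathcal L'\le e^{16h\mathcal L}/\mathcal L\le1/\mathcal L+32h$. ∎

### A.3 A Probabilistic Lemma for Short Prompts

We use the Chernoff bound $\mathbb P(X\le\frac12\mathbb EX)\le e^{-\mathbb EX/(8b)}$ for a sum $X$ of independent variables in $[0,b]$. Fix $C_1=2^{15}$, and put $Y=\sum_{i=4}^Nb_{\xi_i}$.

**Lemma A.3.** *Let $\delta>0$ be below a small universal constant. Suppose that*

*(i) $p_k\le u_k\le C_1S$;*

*(ii) $b_m\le\delta N(u_m+p_k)$ for all $m$;*

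*(iii) $\mathbb EY^{-4}\le257(NS)^{-4}$.*

*Then $\gamma:=N^3\mathbb EY^{-3}$ lies in $[W^{-3},CW^{-3}]$, and for $m,j\ne k$,*
$$F_{mj}=\gamma u_mu_j\big[u_m-u_j+O(\delta)(u_m+u_j+p_k)\big],\tag{4}$$
$$P_m=(1+O(\delta))\,\gamma u_mu_k(S+u_m)\asymp u_mu_k/W^2.\tag{5}$$
*There is a universal constant $C_2$ such that, for all $m$,*
$$g_k\ge\frac{cu_k}W,\qquad-\frac{C_2u_m(u_m+u_k)}{W^2}\le g_m\le2\mathbb Ea_m\le\frac{Cu_m}W.\tag{6}$$

*Proof.* By (i), $S\asymp W$. Jensen's inequality and (iii) give the bounds on $\gamma$. Condition (ii) gives $b_m\le2\delta NW$ for all $m$, and its case $m=k$ gives $1/N\le2\delta$. Thus $Y\le Z\le Y+6\delta NW$, and
$$Y^{-3}-18\delta NWY^{-4}\le Z^{-3}\le Y^{-3}.$$
The variable $Y$ is independent of the first three tokens. So, conditionally on the values of any of these tokens, $N^3Z^{-3}$ has mean $(1+O(\delta))\gamma$.

Now expand each count as a sum of indicators and use exchangeability. For distinct $m,j,l\in[K]$,
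$$\mathbb E[a_ma_ja_l]=(1+O(\delta))\gamma u_mu_ju_l,\qquad\mathbb E[a_m^2a_j]=(1+O(\delta))\gamma u_mu_j\Big(u_m+\frac{b_m}N\Big).$$
The term $b_m/N$ comes from choosing the same token twice. With (ii), this proves (4). It also proves (5), because
$$P_m=2\mathbb E[a_m^2a_k]+\sum_{j\ne m,k}\mathbb E[a_ma_ja_k]$$
and $b_m/N=O(\delta S)$.

Summing (5) gives the bound on $g_k$. The lower bound on $g_m$ follows from (5) and $F_{mj}\le\gamma u_mu_j(2u_m+u_k)$. Finally, $\mathbb Ea_m\le Nu_m\mathbb EY^{-1}\le Cu_m/W$. ∎

## Appendix B. Analysis for Arbitrary Frequencies

### B.1 Roadmap of the Proof

Let $T$ be the first iteration with $u_k>C_1S$, and set $T=\infty$ if there is none. Phase I consists of the iterations $t<T$. We maintain an induction hypothesis that makes Lemma A.3 applicable throughout this phase, and then bound $T$. Phase II starts at $T$.

The constants $c_3\le1$ and $C_4\ge1$ below are determined by the constants in (6) alone. We set
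$$\delta=C_4/(Np_k).$$
The universal upper bounds on $\delta$ and $h$ are chosen last, so the choice of constants is not circular. In particular, we may assume $N\ge6$.

### B.2 Phase I: Plateau

Define a decreasing *clipping level* by $\theta_0=4$ and
$$\theta'=\frac\theta{1+\omega},\qquad\omega=\frac{2C_2h\,\theta(\theta+u_k)}{W^2}.$$
Let $*$ be an index that maximizes $p_m$ over $m\ne k$. Define
$$U_\lambda(u)=\sum_{m\ne k}\log_+\frac{u_m}\lambda,\qquad\Psi(\lambda)=\frac{p_k}{\lambda^2}+\sum_m\log\Big(1+\frac{p_m^2}{\lambda^2}\Big).$$

**Induction Hypothesis B.1.** At each iteration $t\le T$:

- **(a)** $b_m\ge\theta/(p_m+\theta)$ for all $m$, and $\theta\ge c_3\lambda_k$;
- **(b)** $b_m\le1+C_4u_m/p_k$ for all $m$;
- **(c)** $U_\lambda(u)\le\Psi(\lambda)$ for all $\lambda>0$;
- **(d)** $u_m\le2u_*$ for all $m\ne k$.

All four statements hold at $t=0$. Since $\theta\le4$ and $\Phi(\theta)\ge\min\{\theta,1\}$, part (a) gives
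$$W\ge\Phi(\theta)/2\ge\theta/8,\qquad\text{and hence}\qquad\omega\le Ch\le1.\tag{7}$$

#### B.2.1 Technical Lemmas

**Lemma B.1.** *Parts (b) and (c) imply $S\le S_0:=4C_4+14$.*

*Proof.* Features with $u_m\le4p_k$ have $b_m\le1+4C_4$, so their total mass is at most $1+4C_4$. Every other feature satisfies
$$\int_{p_k}^\infty\log_+\frac{u_m}\lambda\,d\lambda\ge\int_{u_m/4}^{u_m}\log\frac{u_m}\lambda\,d\lambda\ge\frac{u_m}3.$$
Since $\int_0^\infty\log(1+p_m^2/\lambda^2)\,d\lambda=\pi p_m$, these features contribute at most $3\int_{p_k}^\infty\Psi\le3(1+\pi)<13$ to $S$. ∎

**Lemma B.2.** *If the hypothesis holds at an iteration $t<T$, then so do the assumptions of Lemma A.3.*

*Proof.* Assumption (i) holds because $z_k\ge0$ and $t<T$. Assumption (ii) follows from (b). For (iii), put $\hat u=\max\{u_*,p_k\}\le S_0$. We first show that
$$\mathbb EY^{-8}\le C(N\hat u)^{-8}.\tag{8}$$

By (a), $Y\ge\sum_{i\ge4}\theta/(p_{\xi_i}+\theta)$. The summands lie in $[\theta/5,1]$, and the sum has mean at least $N\Phi(\theta)/4$. In particular, $Y\ge N\theta/10\ge c_3Np_k/10\ge1$ always. Apply the Chernoff bound to this sum, and separately to the count of feature $*$ among tokens $4,\dots,N$. This gives
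$$\mathbb EY^{-8}\le\Big(\frac8{N\Phi(\theta)}\Big)^8+e^{-N\Phi(\theta)/32}\le\frac C{(N\Phi(\theta))^8},\tag{9}$$
$$\mathbb EY^{-8}\le\Big(\frac4{Nu_*}\Big)^8+e^{-Np_*/16}.\tag{10}$$
By (a) and concavity, $\Phi(\theta)\ge c_3\Phi(\lambda_k)\ge c_3p_k$. There are two cases.

- If $p_*\le\sqrt{p_k}$, then $\lambda_k=\sqrt{p_k}$ and $\Phi(\lambda_k)=1$. Hence $\Phi(\theta)\ge c\hat u$, and (9) gives (8).
- If $p_*>\sqrt{p_k}$, then $Np_*\ge\sqrt N$. Since $u_*\le S_0$, the right side of (10) is at most $C(Nu_*)^{-8}$. The right side of (9) is at most $C(Np_k)^{-8}$. The smaller of the two bounds gives (8).

The off-target part of $Y$ has mean at least $NS/2$. By (ii) and (d), its summands are at most $3\delta N\hat u$. Thus $\mathbb P(Y<NS/4)\le e^{-S/(48\delta\hat u)}$. By Cauchy–Schwarz, (8) and $e^{-x}\le24x^{-4}$,
$$\mathbb EY^{-4}\le\frac{256}{(NS)^4}+\frac C{(N\hat u)^4}e^{-S/(96\delta\hat u)}\le\frac{256+C\delta^4}{(NS)^4}.$$
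This is (iii) when $\delta$ is small. ∎

#### B.2.2 Controlling Gradient Updates in Phase I

**Lemma B.3.** *Induction Hypothesis B.1 holds for all $t\le T$, and*
$$\sum_{t<T}\frac h{W^{(t)}}\le\frac C{p_k}.\tag{11}$$

*Proof.* Assume the hypothesis up to an iteration $t<T$. By Lemma B.2, estimates (4)–(7) hold up to $t$. We verify each part at $t+1$. Write $\Delta=hg_k\in[chu_k/W,1]$ for the increment of $z_k$.

*Part (a).* For $m\ne k$, (6) and $e^x\le1+2x$ on $[0,1]$ give $1/u_m'\le\varphi(u_m)$, where
$$\varphi(y)=\frac1y+\frac{2C_2h(y+u_k)}{W^2}.$$
This function decreases on $(0,W]$ when $2C_2h\le1$. Evaluating it at $p_m\theta/(p_m+\theta)\le\min\{u_m,\theta\}$ yields $1/u_m'\le1/p_m+1/\theta'$, which is the bound on $b_m'$. For $m=k$, use $b_k'\ge1$.

To bound $\theta'$, consider an iteration with $\theta\le\lambda_k$. There $\theta/W\le2/\sqrt{\tau_k}$ by (7), and $\theta/u_k\le\sqrt{\tau_k}\,e^{-z_k}$. Therefore
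$$\Big(\frac\theta W\Big)^2\le\frac{\theta^2}{Wu_k}\le2e^{-z_k},\qquad\omega\le C\Delta\Big(\frac{\theta^2}{Wu_k}+\frac\theta W\Big)\le C\Delta e^{-z_k/2}.$$
The sum of $\omega$ over all such iterations up to $t$ is at most $C\int_0^\infty e^{-z/2}dz$. By (7), the first value of $\theta$ that is at most $\lambda_k$ is at least $\lambda_k/2$. Hence $\theta'\ge c_3\lambda_k$.

*Part (b).* We have $1/u_k-1/u_k'\ge\Delta/(2u_k)\ge ch/W$. Telescoping proves the bound (11) for the sum up to $t$. By (6),
$$\frac1{u_m'}\ge\frac{1-hg_m}{u_m}\ge\frac1{u_m}-\frac{Ch}W.$$
Summing gives $1/u_m'\ge1/p_m-C_4/p_k$. Multiplying by $u_m'$ proves (b).

*Part (c).* Suppose that $U_\lambda(u')/\Psi(\lambda)>1$ for some $\lambda$. This ratio is continuous and vanishes for large $\lambda$. It is at most $2S_0\lambda/p_k$, because $U_\lambda(u')\le S'/\lambda\le2S_0/\lambda$. It therefore attains its maximum at some $\lambda\ge p_k/(2S_0)$. Fix this $\lambda$, and let $I=\{m\ne k:u_m'>\lambda\}$, which is nonempty.

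The function $\lambda^2\Psi(\lambda)$ is nondecreasing, so maximality gives
$$U_\lambda(u')+|I|\le U_{\lambda/e}(u')\le e^2U_\lambda(u').$$
Thus $U_\lambda(u')\ge|I|/7$. By Cauchy–Schwarz and $x\ge1+\log x$,
$$\frac{\sum_Iu_m^2}{\sum_Iu_m}\ge\frac1{|I|}\sum_Iu_m\ge\frac{e^{-h}}{|I|}\sum_Iu_m'\ge\frac87e^{-h}\lambda.$$
Every $j\notin I\cup\{k\}$ has $u_j\le e^h\lambda$. For small $h$ and $\delta$, (4) now gives
$$\sum_{m\in I}F_{mj}\ge\gamma u_j\lambda\Big(\sum_Iu_m\Big)\Big[\frac87(1-C\delta)e^{-h}-(1+C\delta)e^h-C\delta S_0\Big]\ge0.$$
The terms $F_{mj}$ with $m,j\in I$ cancel, and $P_m\ge0$. Hence $\sum_Ig_m\le0$, and
$$U_\lambda(u')=\sum_I\log\frac{u_m'}\lambda\le\sum_I\log\frac{u_m}\lambda\le U_\lambda(u)\le\Psi(\lambda).$$
This contradicts the choice of $\lambda$.

*Part (d).* If $u_m\le1.9u_*$, then $u_m'/u_*'\le1.9e^{2h}\le2$. Otherwise, put $\bar u=\sum_{j\ne k}u_j^2/S\le2u_*$. By (4) and (5),
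$$g_*-g_m=\gamma(u_m-u_*)\big[S(u_m+u_*-\bar u)+u_k(S+u_m+u_*)\big]+O(\delta)\,\gamma Su_*(u_*+u_k).$$
Both $u_m-u_*$ and $u_m+u_*-\bar u$ are at least $0.9u_*$. The right side is therefore at least $(0.81-C\delta)\gamma Su_*(u_*+u_k)>0$, so $u_m/u_*$ decreases. ∎

#### B.2.3 End of Phase I

**Lemma B.4.** *We have $T\le C/(hp_k)$. At iteration $T$,*
$$S\le u_k/C_1\qquad\text{and}\qquad b_m\le Nu_k/C_1\quad(m\ne k).\tag{12}$$

*Proof.* Before $T$ we have $W\le(1+C_1)S_0$, so (11) bounds $T$. The first inequality in (12) follows from the definition of $T$. For the second, (b) gives $b_m\le(1+C_4)u_k/p_k\le Nu_k/C_1$. ∎

**Lemma B.5.** *For $t\le c\tau_k/h$, we have $\mathcal L^{(t)}\ge\frac12-C/\tau_k$.*

*Proof.* We may assume $\tau_k\ge4e$, since otherwise the claim is trivial. At any $t\le T$ with $\theta\ge\lambda_k$ and $z_k\le1$, (7) gives
$$W\ge p_k\tau_k/2,\qquad u_k/W\le2e/\tau_k\le\tfrac12.$$
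In particular, such a $t$ is not $T$. So there is a first time $t_1\le T$ at which $\theta<\lambda_k$ or $z_k>1$.

Before $t_1$, (6) gives $hg_k\le Ch/\tau_k$. If also $\theta\le4\lambda_k$, then $u_k\le e\lambda_k$ gives
$$\omega\le Ch\lambda_k^2/(p_k\tau_k)^2=Ch/\tau_k.$$
By (7), $\theta$ visits $[2\lambda_k,4\lambda_k]$ before it falls below $\lambda_k$. Either way of reaching $t_1$ therefore takes at least $c\tau_k/h$ iterations. For $t<t_1$, (6) gives $\mathcal L\ge\frac12\mathbb E(1-a_k)^2\ge\frac12-\mathbb Ea_k\ge\frac12-C/\tau_k$. ∎

### B.3 Phase II: Convergence

**Lemma B.6.** *If (12) holds and $\mathcal L>4\rho_k$, then $g_k\ge\mathcal L/2$, and (12) holds at the next iteration.*

*Proof.* Put
$$V_i=\frac{b_{\xi_i}\mathbf 1\{\xi_i\ne k\}}{Nu_k},\qquad V=\sum_iV_i,\qquad X=\frac{n_k}{Np_k},\qquad\mu_j=N\,\mathbb EV_1^j.$$
Then $s=V/(V+X)$. By (12), $V_i\le1/C_1$ and $\mu_1\le1/C_1$. Expanding the powers of $V$ gives
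$$\mathbb EV^2\ge\tfrac12(\mu_2+\mu_1^2),\qquad\mathbb EV^3\le\mu_3+3\mu_1\mu_2+\mu_1^3\le\frac8{C_1}\mathbb EV^2.$$

Condition on the values of at most three off-target tokens. Then $n_k$ is binomial with $N_0\ge N/2$ trials. For $n\ge1$ we have $n^{-3}\le24/((n+1)(n+2)(n+3))$, and the binomial formula gives
$$\mathbb E\frac1{(n_k+1)(n_k+2)(n_k+3)}\le(N_0p_k)^{-3}.$$
So the conditional mean of $X^{-3}\mathbf 1\{n_k\ge1\}$ is at most $192$. Using $s\le V/X$ and expanding $V^3$ term by term, we obtain $\mathbb E[s^3;n_k\ge1]\le192\,\mathbb EV^3$.

Given at most two off-target tokens, the conditional mean of $V+X$ is at most $1+3/C_1\le2$. Expanding $V^2$ and applying Jensen's inequality to each term gives $\mathbb Es^2\ge\frac14\mathbb EV^2$. Together, these bounds yield
$$\mathbb E[s^3;n_k\ge1]\le\frac{6144}{C_1}\mathbb Es^2\le\tfrac14\mathbb Es^2.$$
Since $\mathbb Es^2\ge\mathcal L>4\rho_k$,
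$$g_k\ge\mathbb E[(1-s)s^2]\ge\tfrac34\mathbb Es^2-\rho_k\ge\tfrac12\mathbb Es^2\ge\tfrac12\mathcal L.$$
For $m\ne k$, (3) gives $g_m\le\mathbb E[a_m(s-a_m)^2]\le\frac14\mathbb Es^2\le g_k$. No ratio $b_m/b_k$ increases, so (12) is preserved. ∎

### B.4 Proof of Theorem 3.1

The error is nonincreasing by Lemma A.2. Suppose that $t>T$ and $\mathcal L^{(t)}>4\rho_k$. By Lemmas A.2, B.4 and B.6, each step from $T$ to $t$ satisfies $\mathcal L'\le\mathcal L-h\mathcal L^2/8$. Each such step raises $1/\mathcal L$ by at least $h/8$, so $\mathcal L^{(t)}\le8/(h(t-T))$. We conclude that
$$\text{(2) holds for all }t\ge\max\{2T,1\}.\tag{13}$$
With Lemma B.4, this proves item 1. Item 2 follows from Lemma A.2 and $\mathcal L^{(0)}\ge\frac12(1-p_k)^2$. Item 3 is Lemma B.5.

For item 4, the Chernoff bounds show that $n_m/(Np_m)\in[\frac12,2]$ for all $m$ with probability at least $1-\beta\ge\frac12$. On this event, $S/(4W)\le s\le4S/W$ for every $Q$. The lower bound gives $\mathcal L\ge(S/W)^2/64$, and the upper bound then gives $s^2\le1024\mathcal L$. ∎

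## Appendix C. Analysis for Regular Features

Assume that $k$ is $\kappa$-regular, so that $\kappa\ge1$. We show that $\theta$ also bounds the off-target masses from above, up to a constant factor. This determines $W$ during Phase I.

### C.1 Technical Lemmas

Put $\mu=\max\{\theta,\lambda_k\}$. By part (a) of the hypothesis, $\theta\le\mu\le\theta/c_3$. For $\lambda\ge\lambda_k$, regularity gives
$$D(2\lambda)\le D(\lambda)-\frac{R(\lambda)}{2\lambda}\le\Big(1-\frac1{2\kappa}\Big)D(\lambda).\tag{14}$$

**Lemma C.1.** *For $t\le T$, we have $\sum_m\max\{z_m,0\}\le C_5\kappa D(\mu)$, where $C_5=2/c_3$.*

*Proof.* The logits sum to zero, so their positive and negative parts have equal sums. By (a), this common sum is at most
$$\sum_m\log\Big(1+\frac{p_m}\theta\Big)\le\frac1{c_3}\sum_m\int_\mu^\infty\frac{p_m}{p_m+\lambda}\frac{d\lambda}\lambda\le\frac1{c_3}\int_\mu^\infty D(\lambda)\frac{d\lambda}\lambda.$$
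Split the integral into dyadic intervals and apply (14). ∎

**Lemma C.2.** *Let $\Lambda=\exp(C\kappa^2)$ with $C$ sufficiently large. If $h,\delta\le c_\kappa$, then for all $t<T$,*
$$\max_{m\ne k}u_m\le\Lambda\theta,\qquad W\le C\kappa\Lambda\,\Phi(\mu).$$

*Proof.* The first bound holds at $t=0$. Assume that it holds at some $t<T$. Off-target features with $z_m\le1$ have $u_m\le\Lambda\min\{p_m,\mu\}$. By Lemma C.1 there are at most $C_5\kappa D(\mu)$ others, each of mass at most $\Lambda\mu$. Since $W\le(1+C_1)S$, the second bound follows at $t$.

To propagate the first bound, let
$$J=\{j\in[K]:p_j\le\mu,\ b_j\le\sqrt\Lambda\}.$$
At most $2C_5\kappa D(\mu)/\log\Lambda\le D(\mu)/(2\kappa)$ features have $b_j>\sqrt\Lambda$. Thus
$$\sum_Jp_j\ge R(\mu)-\frac{\Phi(\mu)}{2\kappa}\ge\frac{\Phi(\mu)}{2\kappa}.$$
Part (a) gives $b_j\ge c_3/2$ on $J$, so
$$\sum_Ju_j\ge\frac{cW}{\kappa^2\Lambda}.\tag{15}$$

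Let $\nu$ be a sufficiently small universal multiple of $1/(\kappa^2\Lambda)$, and take $\delta\le\nu$ and $h\le c\nu$. Fix $m\ne k$. One step multiplies $u_m/\theta$ by at most $e^{Ch}$, so we only need to consider the case $u_m>(1-\nu)\Lambda\theta$.

In this case $u_j\le(1+2\nu)u_m$ for all $j\ne k$. Since $\Lambda$ is large, we also have $p_k\le\mu\le u_m$, and $u_j\le\sqrt\Lambda\mu\le u_m/2$ for $j\in J$. By (4),
$$F_{mj}\ge-\frac{C\nu u_m^2u_j}{W^3}\quad(j\ne k),\qquad F_{mj}\ge\frac{u_m^2u_j}{4W^3}\quad(j\in J\setminus\{k\}).$$
By (5), $P_m/2\ge cu_m^2u_k/W^3$, which supplies the term $j=k$ if $k\in J$. Summing, using (15) and keeping the other half of $P_m$, we get
$$-g_m\ge\frac{u_m^2}{W^2}\Big(\frac c{\kappa^2\Lambda}-C\nu\Big)+\frac{cu_mu_k}{W^2}\ge\frac{c\Lambda}{\kappa^2}\cdot\frac{\theta(\theta+u_k)}{W^2}\ge\frac\omega h.$$
Hence $u_m'/u_m\le e^{-\omega}\le\theta'/\theta$, which completes the induction. ∎

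### C.2 Proof of Theorem 3.2

We count the iterations $t<T$ according to the size of $\theta$.

If $\theta\le\lambda_k$, Lemma C.2 gives $W\le C_\kappa p_k\tau_k$. By (11), there are at most $C_\kappa\tau_k/h$ such iterations.

If $\theta\in(2^i\lambda_k,2^{i+1}\lambda_k]$ with $i\ge0$, Lemma C.2 gives $\omega\ge c_\kappa h/D(2^i\lambda_k)^2$. The sum of $\log(1+\omega)$ over these iterations is at most $\log4$. By (14), their number is at most $C_\kappa(1-\frac1{2\kappa})^{2i}\tau_k/h$.

Summing over $i$ gives $T\le C_\kappa\tau_k/h$. With (13), this proves the first claim and the upper bound on $T_k(\epsilon)$.

For $\epsilon\le(1-p_k)^2/4$, item 2 of Theorem 3.1 gives $T_k(\epsilon)\ge1/(64h\epsilon)$. If $\tau_k$ exceeds a large universal constant, item 3 gives $T_k(\epsilon)\ge c\tau_k/h$. Otherwise $\tau_k\le C/\epsilon$, and the first bound suffices. This lower bound does not use regularity. ∎

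### C.3 Proofs of the Corollaries

We use two facts. At most $D(\lambda)$ frequencies exceed $\lambda$, and $R(\lambda_k)\ge p_k$.

*Proof of Corollary 3.3.* Let $p_k=\Theta(1/K)$. At most $\sqrt{\tau_k}=O(\sqrt K)$ frequencies exceed $\lambda_k$, so $R(\lambda_k)\ge c$ for large $K$. For bounded $K$, and for the dominant feature, $R(\lambda_k)\ge p_k\ge c$. Every feature is therefore $C$-regular with $\tau_k\asymp1/p_k$. The assumption on $N$ gives $Np_k\ge C$ and $4\rho_k\le\epsilon$, so Theorem 3.2 gives the claims about $T_k$.

The upper bound for $L$ follows by averaging. For the lower bound, note that $L^*\le\sum_kp_k\rho_k\le\epsilon/4$ and that the features of frequency $\Theta(1/K)$ have total probability at least $c$. If $L-L^*\le\epsilon$, one of them must have $\mathcal L_k\le C\epsilon$. ∎

*Proof of Corollary 3.4.* Uniformly in $K$, we have $p_m\asymp m^{-\zeta}$ and $\Phi(\lambda)\asymp\lambda^{1-1/\zeta}$ for $p_K\le\lambda\le1$. Definition 3.1 then gives $\lambda_k\asymp p_k^{\zeta/(\zeta+1)}$ and $\tau_k\asymp k^{2\zeta/(\zeta+1)}$.

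For $\lambda\in[\lambda_k,1]$, the number $M$ of frequencies above $\lambda$ is at most $C\lambda^{-1/\zeta}\le CK^{\zeta/(\zeta+1)}$. For large $K$ this implies $2(M+1)\le K$, and so $R(\lambda)\ge c(M+1)^{1-\zeta}\ge c\Phi(\lambda)$. For bounded $K$, use $R(\lambda)\ge p_k\ge c$. For $\lambda\ge1$, we have $R=\Phi=1$. This proves regularity.

Put
$$k_t=(\eta t)^{\frac{\zeta+1}{\zeta(\zeta+3)}},\qquad k_N=N^{1/\zeta},\qquad k_0=\min\{k_t,k_N\}.$$
We must show that $L\asymp k_0^{1-\zeta}$. Since $\tau_k/p_k\asymp k^{\zeta(\zeta+3)/(\zeta+1)}$, Theorem 3.2 applies to every $k\le ck_0$ and gives
$$p_k\mathcal L_k\le\frac{16}{\eta t}+\frac4N\le20k_0^{-\zeta}.$$
The remaining features have total probability at most $Ck_0^{1-\zeta}$ and error at most $1$. This proves the upper bound.

For $\max\{2,k_N\}\le k\le2k_N$ we have $\rho_k\ge\frac14$, so $L\ge ck_N^{1-\zeta}$. This proves the lower bound unless $k_t/k_N$ is below a small constant. In that case, item 3 of Theorem 3.1 gives $\mathcal L_k\ge\frac14$ for all $k\in[Ck_t,2Ck_t]$, so $L\ge ck_t^{1-\zeta}$. ∎

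## Appendix D. Analysis for Anisotropic Tasks

### D.1 Construction

Choose an integer $M\ge4$ with $4/\sqrt M+4/M\le\sigma$. Let $G=\{2,\dots,M+1\}$ be a set of decoy features, and let $H=\{M+2,\dots,K\}$. Take $d=K$ and independent standard Gaussians $\chi_m$, and set
$$\langle w,v_1\rangle=\chi_1+\frac2M\sum_{j\in G}\chi_j,\qquad\langle w,v_m\rangle=\chi_m\quad(m\ge2).$$
The covariance is $(I+E)(I+E)^\top$ with $\|E\|_{\rm op}=2/\sqrt M$, so it is within $\sigma$ of $I$.

Let $p_m=q$ outside $G$ and $p_m=\Gamma q$ on $G$, where $q=1/(K+M(\Gamma-1))$. The constant $\Gamma\ge1$ will depend only on $M$, and $K$ is taken large in terms of both.

For the query $v_1$, the loss on a prompt is
$$\ell=\frac12\Big[s^2+\sum_{j\in G}\Big(a_j-\frac{2s}M\Big)^2+\sum_{l\in H}a_l^2\Big],\qquad s=1-a_1.$$
The update $z'=z+hg$ and formula (3) remain valid, with $h=\eta q\le1$ and $r_m=\partial\ell/\partial a_m$. Here $r_j=a_j-2s/M$ on $G$, $r_l=a_l$ on $H$, and $|r_m|\le2$ for all $m$. Hence $|g_m|\le\min\{1,4\mathbb Ea_m\}$. Since $\ell$ is a quadratic form in $a-e_1$, we still have $g_1=2\mathbb E[a_1\ell]\ge0$.

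By symmetry, the logits in $G$ share a value $y$ and a gradient $g_G$, and the logits in $H$ are equal. We write $a_G,a_H,u_G,u_H$ for sums over these sets.

### D.2 Proof of Theorem 3.5

Consider the region
$$\Omega=\{0\le z_1\le1,\ 0\le y\le c_0K\},$$
where $c_0\le1/(2M)$ is chosen below. The logits sum to zero, so in $\Omega$ those in $H$ lie in $[-1,0]$. Thus
$$u_H\in[\tfrac13,1],\qquad u_1\le eq,\qquad u_G=M\Gamma qe^y,\qquad W\le2+u_G\le e^K.$$

Since $N\ge K^3$, all counts are within $10\%$ of their means with probability at least $1-e^{-cK^2}$. On this event each $a_m$ is within a factor $11/9$ of $u_m/W$. It follows that $a_1\le Ca_H/K$, that $s\ge0.9$, and that $r_j\le-1/(2M)$ on $G$.

By (3),
$$Mg_G=\mathbb E\sum_{j\in G}\sum_{l\notin G}a_ja_l(r_l-r_j).$$
On the event above, the double sum is at least $a_G(a_H/(2M)-4a_1)\ge a_Ga_H/(4M)$ and at most $4(a_H+a_1)$. The complementary event contributes $O(e^{-cK^2})$, which is negligible because $u_G\ge q$ and $W\le e^K$. Therefore, throughout $\Omega$ and with universal constants,
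$$\frac{c\,u_G}{M^2W^2}\le g_G\le\frac CW,\qquad0\le g_1\le4\mathbb Ea_1\le\frac{Cq}W.\tag{16}$$
In particular, $y$ increases, and
$$\frac{g_1}{g_G}\le CM^2\Big(\frac1K+\frac{e^{-y}}\Gamma\Big).$$

The increments of $y$ are at most $1$. Summing over the steps up to and including the first exit from $\Omega$ gives
$$z_1\le CM^2\Big(c_0+\frac1K+\frac1\Gamma\Big).$$
This is at most $1$ for small $c_0$ and large $\Gamma$ and $K$. So the trajectory can leave $\Omega$ only through $y>c_0K$.

By (16), each step in $\Omega$ increases $e^y$ by at most $Che^y/u_G\le C\eta$. The trajectory therefore stays in $\Omega$ for all $t\le(e^{c_0K}-1)/(C\eta)$. During this time, $\mathcal L_1\ge\frac12-\mathbb Ea_1\ge\frac14$. Finally, letting $z_1\to\infty$ shows that $\mathcal L_1^*\le C(1-q)^N\le e^{-cK^2}$. ∎
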